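# Two-point pseudo-transient continuation and the trust-region updating strategy for stationary points without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Xiao, Lv and Zhang proved that their explicit continuation method satisfies $\liminf_k\|\nabla f(x_k)\|=0$ when the Hessian is bounded and uniformly positive definite. We give a parameter-free continuation method for which a uniformly nonsingular Hessian, of any inertia, is enough. Its iterates converge globally and superlinearly. If the singular values of the Hessian are at least $m$ and the Hessian is $L$-Lipschitz, the method reaches $\|\nabla f\|\le\varepsilon$ after
$$O\big(\Lambda^{3/4}+\log\log(4\|\nabla f(x_0)\|/\varepsilon)\big),\qquad \Lambda=L\|\nabla f(x_0)\|/m^2,$$
evaluations of $f$ and its first two derivatives. This bound involves neither the dimension nor an upper bound on the Hessian. The best earlier bounds of this kind are linear in $\Lambda$, and we show that the damped Newton method with residual backtracking can need order $\Lambda$ iterations. The same algorithm adapts to Hölder continuous Hessians.

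## 1 Introduction

The subject of this article is the stationarity equation
$$g(x):=\nabla f(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, with Hessian $B(x)$. For convex $f$, this is the problem of minimizing $f$. Continuation methods solve (1) by following the Newton flow $B(x)\,dx/dt=-g(x)$. Along this flow $g$ decays like $e^{-t}$, whatever the inertia of $B$.

Luo, Xiao, Lv and Zhang [10] combined such a method with trust-region time steps and a switching preconditioner, and called it Eptctr. Their main theorem assumes that, on the initial level set, $mI\preceq B\preceq MI$, the gradient is Lipschitz and $f$ is bounded below. It concludes that $\liminf_k\|g(x_k)\|=0$. Luo and Xiao [8] later regularized the Hessian. Their method still decreases $f$, and so is meant for functions that are bounded below.

Suppose instead that $B$ is only nonsingular, with singular values at least $m$, and that it is $L$-Lipschitz. This covers saddle problems whose ascent and descent directions are unknown and vary with $x$. Put $\Lambda=L\|g(x_0)\|/m^2$. The following results are known.

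- Luo, Xiao and Lv [9] control the time step by the residual $\|g\|$ and prove convergence. Their lower bound on the time step has order $1/\Lambda$.
- Polyak and Tremba [17, Theorem 3] need at most $\max\{0,\lceil2\Lambda\rceil-2\}$ damped Newton steps before quadratic convergence begins. Nesterov's modified Gauss–Newton method [13] has a bound of the same order. Lower bounds for general nonlinear systems are studied in [21].
- Gradient descent on $\|g\|^2$ converges linearly, at a rate that also depends on $M=\sup\|B\|$ [1].
- Su, Zhang and Zhao [18, 19] recently proved dimension-free global bounds for first-order methods. They need no modulus of continuity for $B$, but their bounds grow with $M/m$.

Powers of $\Lambda$ below one are known for convex problems [2, 14] and for convex–concave problems with a known splitting [11]. To our knowledge, none was known under nonsingularity alone.

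We obtain the power $3/4$. More generally, suppose that $B$ is Hölder continuous with exponent $\nu$ and constant $L$, and let $\Lambda=L\|g(x_0)\|^\nu/m^{1+\nu}$. The usual estimate for damped Newton steps gives the power $1/\nu$, and Theorem 1 gives the smaller power $(2+\nu)/(1+\nu)^2$. The theorem concerns a modified method, because Eptctr itself diverges on an indefinite quadratic (Example 1).

The main step is to measure progress by a symmetric difference $f(x+w)-f(x-w)$ instead of the residual. Hessians predict this difference with a third-order error, whereas they predict the residual only with a second-order error.

Several ingredients have precedents. Descent and ascent are treated together in [18, 19], and a pair of points is moved in the dimer method [5]. Differences of regularized functions serve as merit functions in [16, 20]. The time discretization follows [4, 6]. Eliminating a strongly concave block is standard in second-order minimax methods [7], and exploiting the third-order model error goes back to [14].

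Section 2 constructs the method, and Section 3 proves its convergence and complexity. Section 4 gives two examples for one-point methods. Section 5 concludes.

## 2 Two-point pseudo-transient continuation

We first introduce a flow for a pair of points. We then discretize it, give the rule that controls the step, and add a switch to the Newton method. All norms are Euclidean or spectral.

### 2.1 The two-point flow

For $\omega>0$ define
$$E(x,w)=\tfrac12\big(f(x+w)-f(x-w)\big)-\tfrac\omega2\|w\|^2 .$$
Its partial gradients are
$$p=\nabla_xE=\tfrac12\big(g(x+w)-g(x-w)\big),\qquad c=\nabla_wE=\bar g-\omega w,$$
where $\bar g=\tfrac12\big(g(x+w)+g(x-w)\big)$. Its Hessian is $\begin{pmatrix}D&A\\A&-G\end{pmatrix}$, where
$$A=\tfrac12\big(B(x+w)+B(x-w)\big),\quad D=\tfrac12\big(B(x+w)-B(x-w)\big),\quad G=\omega I-D .$$
We follow the differential-algebraic system
$$dx/dt=-p(x,w),\qquad c(x,w)=0. \tag{2}$$

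**Property 1.** *Suppose that $\|g(u)-g(v)\|\ge m\|u-v\|$ for all $u,v$. Along every differentiable solution of (2),*
$$dE/dt\le-m\|w\|\,\|dx/dt\| .$$

**Proof.** Since $c=0$, we have $dE/dt=-\|p\|\,\|dx/dt\|$. The hypothesis gives $\|p\|\ge m\|w\|$. ∎

**Remark 1.** The following count motivates the method and is not used in the proofs. Let $r=\|g(x)\|$ and let $B$ be $L$-Lipschitz. The residual can be decreased at rate $m$ per unit length, and its model error over a step of length $\Delta$ is $L\Delta^2$. This allows $\Delta\sim m/L$. The function $E$ decreases at rate $m\|w\|$, with model error $L\Delta^3$. We may take $\|w\|$ as large as $\sqrt{r/L}$, which allows $\Delta\sim(m/L)\Lambda^{1/4}$. In both cases the path has length $O(r/m)$.

### 2.2 The explicit continuation method

A linearized implicit Euler step $(s,d)$ for (2), with time step $\Delta t$, satisfies
$$(\lambda I+D)s+Ad=-p,\qquad As-Gd=-c,\qquad\lambda=1/\Delta t. \tag{3}$$
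The trial point is $(x^+,w^+)=(x+s,w+d)$, and a superscript $+$ marks values there.

The algorithm maintains $\|D\|\le\omega/4$, so that
$$\tfrac34\omega I\preceq G\preceq\tfrac54\omega I. \tag{4}$$
The quadratic Taylor model of $E^+-E$ is
$$q(s,d)=p^Ts+c^Td+\tfrac12s^TDs+d^TAs-\tfrac12d^TGd .$$
It is maximized in $d$ at $d=G^{-1}(c+As)$, with value
$$Q(s)=p^Ts+\tfrac12s^TDs+\tfrac12(c+As)^TG^{-1}(c+As). \tag{5}$$
The Hessian of $Q$ is $K=D+AG^{-1}A$. Given a radius $\Delta>0$, we take
$$s\in\operatorname*{arg\,min}_{\|s\|\le\Delta}Q(s),\qquad d=G^{-1}(c+As). \tag{6}$$
This is an ordinary trust-region subproblem in $\mathbb R^n$. By its optimality conditions [12], there is $\lambda\ge0$ with
$$\nabla Q(s)=-\lambda s,\qquad K+\lambda I\succeq0,\qquad\lambda\|s\|=\lambda\Delta. \tag{7}$$
Since $\nabla Q(s)=p+Ds+Ad$, the step solves (3), with $\Delta t=\infty$ if $\lambda=0$. Equivalently, $\nabla q(s,d)=(-\lambda s,0)$.

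### 2.3 The trust-region updating strategy

The merit function and its predicted reduction are
$$V=E+\|c\|^2/\omega,\qquad P=\|c\|^2/\omega-Q(s).$$
Put $h=(\Delta^2+\|d\|^2)^{1/2}$. We measure the model error by $e=e_0+he_1$, where
$$e_0=|E^+-E-Q(s)|,\qquad e_1=\|\nabla E^+-\nabla q(s,d)\|=\big(\|p^++\lambda s\|^2+\|c^+\|^2\big)^{1/2}. \tag{8}$$
A step is accepted when $e\le P/4$. The radius is then doubled, up to a cap $R$. Otherwise it is halved.

The number $R$ is also the intended size of $w$. If $r$ is the residual to be halved, we take $\omega=r/R$. The following tests, made in this order, detect a value of $R$ that is too large:
$$R/4\le\|w^+\|\le8R,\qquad\|D^+\|\le\omega/4,\qquad V^+\ge0,\qquad e\le\omega h^2/100. \tag{9}$$

### 2.4 The switching technique

As in [10], the cheaper step is tried first. Here it is the full Newton step. If it does not halve the residual, its length gives the first value of $R$, and we switch to the flow (2).

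**Algorithm 1.** The input is $f$, $x_0$ and $\varepsilon\ge0$. Outer iteration $k=0,1,\dots$ consists of the following steps.

1. Put $r=\|g(x_k)\|$ and stop if $r\le\varepsilon$. Solve $B(x_k)s^N=-g(x_k)$. If $\|g(x_k+s^N)\|\le r/2$, end the outer iteration with $x_{k+1}=x_k+s^N$. Otherwise put $R=\|s^N\|$.
2. Start a *run* by setting $\omega=r/R$, $(x,w)=(x_k,0)$ and $\Delta=R$.
3. Compute $(s,d)$ from (6). If $\|g(x^+)\|\le r/2$, end the outer iteration with $x_{k+1}=x^+$.
4. If a test in (9) fails, abandon the run, replace $R$ by $R/2$, and go to Step 2.
5. If $e\le P/4$, replace $(x,w)$ by $(x^+,w^+)$ and $\Delta$ by $\min\{2\Delta,R\}$. Otherwise replace $\Delta$ by $\Delta/2$. Go to Step 3.

A *trial* is one execution of Step 1 or Step 3. It needs values of $f$, $g$ or $B$ at no more than three new points. We have $D=0$ at the start of a run, so the tests (9) keep (4) valid.

## 3 Algorithm analysis

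We bound the predicted reduction from below, then the radius $\Delta$, and then the cap $R$. The main theorem follows from these three bounds.

Write $r_k=\|g(x_k)\|$ and assume $r_0>0$. For a constant $m>0$, let
$$\Omega=\{x:\|x-x_0\|\le23r_0/m\}.$$
Our only assumption besides $f\in C^2$ is
$$\|g(u)-g(v)\|\ge m\|u-v\|\qquad(u,v\in\Omega). \tag{10}$$

Condition (10) holds if $B\succeq mI$ on $\Omega$. It also holds if $\|B(x)z\|\ge m\|z\|$ for all $x,z\in\mathbb R^n$. Indeed, Hadamard's theorem [15, Section 5.3] states that a $C^1$ map of $\mathbb R^n$ into itself, whose Jacobians have uniformly bounded inverses, is a diffeomorphism onto $\mathbb R^n$. The inverse of $g$ is then $1/m$-Lipschitz.

Let $\nu\in[0,1]$ and $L>0$ be any numbers with
$$\|B(u)-B(v)\|\le L\|u-v\|^\nu\qquad(u,v\in\Omega,\ u\ne v). \tag{11}$$
Since $\Omega$ is compact, such an $L$ always exists for $\nu=0$.

In the lemmas we fix an outer iteration with $x_k\in\Omega$ and $0<r=r_k\le r_0$. By (10), $\|x_k-x_0\|\le2r_0/m$. Thus $x_k$ is interior to $\Omega$, and (10) gives $\|B(x_k)^{-1}\|\le1/m$. Therefore every run satisfies
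$$\Delta\le R\le\|s^N\|\le r/m. \tag{12}$$

**Lemma 1.** *Every step (6) satisfies*
$$P\ge\tfrac12\lambda\Delta^2\qquad\text{and}\qquad P\ge\tfrac18\omega\big(\|d\|^2-\Delta^2\big).$$

**Proof.** Put $a=\|G^{-1/2}c\|$ and $b=\|G^{-1/2}As\|$. Then $Q(0)=a^2/2$, and (4) gives $\|c\|^2/\omega\ge3a^2/4$. Expanding $Q$ at $s$ and using (7), we get $Q(0)-Q(s)=\lambda\|s\|^2+\frac12s^TKs$. Hence
$$P\ge\tfrac14a^2+\lambda\|s\|^2+\tfrac12s^TKs .$$
The first bound now follows from (7).

For the second bound, note that $s^TKs\ge b^2-\omega\Delta^2/4$. By (4) and the Cauchy–Schwarz inequality,
$$\tfrac34\omega\|d\|^2\le d^TGd\le(a+b)^2\le6\big(\tfrac14a^2+\tfrac12b^2\big).$$
Therefore $P\ge\frac14a^2+\frac12b^2-\frac18\omega\Delta^2\ge\frac18\omega(\|d\|^2-\Delta^2)$. ∎

**Lemma 2.** *The following statements hold in every run.*

1. *At each trial, the ball of radius $8R$ about $x^+$ lies in $\Omega$.*
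2. *A trial that passes (9) satisfies $mR\Delta/4\le2P+e$.*
3. *An accepted trial satisfies $V^+\le V-mR\Delta/12$.*
4. *The current point satisfies $V\le\omega R^2$, and the radii of the accepted trials sum to at most $12r/m$.*

**Proof.** We use induction on the trials. Initially $E=0$ and $c=g(x_k)$, so $V=r^2/\omega=rR=\omega R^2$.

Statement 4 for the earlier trials gives $\|x-x_k\|\le12r/m$. By (12), every point within $8R$ of $x^+$ is within $(2+12+1+8)r_0/m$ of $x_0$. This proves statement 1.

Suppose that the trial passes (9). Then $x^+\pm w^+\in\Omega$, and (10), (8) and (7) give
$$mR/4\le m\|w^+\|\le\|p^+\|\le\lambda\Delta+e_1 .$$
Multiply by $\Delta$, and use Lemma 1 and $\Delta\le h$. This proves statement 2.

Suppose also that the trial is accepted. Then $e\le P/4$, so statement 2 gives $P\ge mR\Delta/9$. The last test in (9) gives $e_1\le\omega h$, and hence $\|c^+\|^2/\omega\le e_1^2/\omega\le he_1$. Consequently,
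$$V^+\le E+Q(s)+e_0+he_1=V-P+e\le V-\tfrac34P\le V-mR\Delta/12 .$$
This proves statement 3. Statement 4 follows because $V$ starts at $rR$ and stays nonnegative by (9). ∎

We also need an upper bound on the model error. Suppose that $B$ differs from $B(x\pm w)$ by at most $\delta$ on the segment from $x\pm w$ to $x^+\pm w^+$, for each choice of sign. The Taylor remainders of $f$ and $g$ on these segments are at most $\frac12\delta\|s\pm d\|^2$ and $\delta\|s\pm d\|$. Since $\|s+d\|^2+\|s-d\|^2\le2h^2$, the parallelogram law gives
$$e_0\le\tfrac12\delta h^2,\qquad e_1\le\delta h,\qquad e\le\tfrac32\delta h^2. \tag{13}$$
Both segments have length at most $\sqrt2\,h$.

**Lemma 3.** *Throughout a run,*
$$\Delta\ge\Delta_{\min}:=\min\Big\{R,\ \tfrac1{1728}(mR/L)^{1/(1+\nu)}\Big\}.$$
*The run has at most $26r/(m\Delta_{\min})$ trials.*

**Proof.** Consider a trial rejected in Step 5. It passes (9) and has $P<4e$. If $\|d\|\ge2\Delta$, Lemma 1 would give
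$$P\ge\tfrac18\omega\cdot\tfrac35h^2>\tfrac4{100}\omega h^2\ge4e .$$
Hence $\|d\|<2\Delta$ and $h\le\sqrt5\,\Delta$. By Lemma 2, (11) and (13),
$$\tfrac1{36}mR\Delta\le e\le\tfrac32L(\sqrt{10}\,\Delta)^\nu\cdot5\Delta^2\le24L\Delta^{2+\nu}.$$
Thus the radius is halved only when $\Delta\ge\frac1{864}(mR/L)^{1/(1+\nu)}$. This proves the first claim.

By Lemma 2, there are at most $12r/(m\Delta_{\min})$ accepted trials. Each of them at most doubles the radius, so the number of rejected trials exceeds theirs by at most $\log_2(R/\Delta_{\min})$. One more trial ends the run. By (12), $1+\log_2(R/\Delta_{\min})\le2r/(m\Delta_{\min})$, which gives the count. ∎

**Lemma 4.** *Put $\ell=(r/L)^{1/(1+\nu)}$. A run with $R\le\ell/3200$ is not abandoned.*

**Proof.** We have $3200LR^{1+\nu}\le r$. Hence $L(16R)^\nu\le\delta:=\omega/200$, and the Hessians at any two points of $\Omega$ within distance $16R$ differ by at most $\delta$.

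*(i) Estimates at one pair.* Let $x\pm w\in\Omega$ and $\|w\|\le8R$. Taylor's formula on the segment between these two points gives
$$\|\bar g-g(x)\|\le\delta\|w\|,\qquad\|p-Aw\|\le\delta\|w\|, \tag{14}$$
and
$$\big|\tfrac12\big(f(x+w)-f(x-w)\big)-g(x)^Tw\big|\le\tfrac12\delta\|w\|^2 .$$
Since $\bar g=c+\omega w$, it follows that
$$V\ge c^Tw+\big(\tfrac12\omega-\tfrac32\delta\big)\|w\|^2+\frac{\|c\|^2}\omega\ge0.24\,\omega\|w\|^2+\frac{\|c+\omega w/2\|^2}\omega. \tag{15}$$
At the current point $V\le\omega R^2$. Therefore
$$\|w\|\le3R,\qquad\|c\|\le3\omega R. \tag{16}$$

*(ii) The upper bound on $w^+$.* Substituting $As=Gd-c$ in (5), we obtain
$$Q(s)=\tfrac12(w^+)^TGw^+-\tfrac12w^TGw-w^Tc+(p-Aw)^Ts+\tfrac12s^TDs .$$
Also $Q(s)\le Q(0)\le2\|c\|^2/(3\omega)\le6\omega R^2$. Using (4), (14), (16) and $\|s\|\le R$, we find
$$\tfrac38\omega\|w^+\|^2\le\Big(6+\tfrac{45}8+9+\tfrac3{200}+\tfrac18\Big)\omega R^2<24\,\omega R^2 .$$
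Thus $\|w^+\|\le8R$. It follows that $\|d\|\le11R$, $h\le12R$ and $\sqrt2\,h\le\sqrt{244}\,R\le16R$.

*(iii) The other tests.* By Lemma 2, $x^+\pm w^+\in\Omega$. Hence $\|D^+\|\le\delta/2$, and (15) at the trial point gives $V^+\ge0$. By (13), $e\le\frac32\delta h^2\le\omega h^2/100$.

It remains to consider the case $\|w^+\|<R/4$. By (14), (8) and (13),
$$\|g(x^+)\|\le(\omega+\delta)\|w^+\|+\|c^+\|\le\tfrac14(\omega+\delta)R+12\delta R<r/2 .$$
In this case the outer iteration ends in Step 3, before the tests are made. ∎

**Theorem 1.** *Let $f\in C^2(\mathbb R^n)$ satisfy (10).*

*(a) Algorithm 1 is well defined, and it evaluates $f$ and its derivatives only in $\Omega$. Every outer iteration is finite, and $r_{k+1}\le r_k/2$. If $\varepsilon=0$, the iterates either reach the unique stationary point $x^*\in\Omega$ or converge to it Q-superlinearly.*

*(b) Let $(\nu,L)$ be any pair satisfying (11), and put*
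$$\Lambda=\frac{Lr_0^\nu}{m^{1+\nu}},\qquad\theta=\frac{2+\nu}{(1+\nu)^2}.$$
*For $0<\varepsilon<r_0$, the total number $N$ of trials satisfies*
$$N\le C\,(1+\Lambda^\theta)\log\frac{2r_0}\varepsilon. \tag{17}$$
*If $\nu>0$, it also satisfies*
$$N\le\frac C\nu\Big(\Lambda^\theta+\log\log\frac{4r_0}\varepsilon\Big). \tag{18}$$
*Here $C$ is an absolute constant. In particular, for an $L$-Lipschitz Hessian,*
$$N=O\Big(\big(L\|g(x_0)\|/m^2\big)^{3/4}+\log\log\big(4\|g(x_0)\|/\varepsilon\big)\Big).$$

**Proof.** The letter $C$ denotes absolute constants. Put $\Lambda_k=Lr_k^\nu/m^{1+\nu}$, and consider an outer iteration with $x_k\in\Omega$ and $0<r=r_k\le r_0$. By (11) and (12),
$$\|g(x_k+s^N)\|\le L\|s^N\|^{1+\nu}\le\Lambda_kr. \tag{19}$$

Suppose that the Newton step is refused. Then (19) gives $\Lambda_k>1/2$ and $\|s^N\|\ge\ell/2$. Each run is finite by Lemma 3. By Lemma 4, some run ends the outer iteration, and every cap used satisfies $R\ge\ell/6400$. These caps form a geometric sequence with ratio $1/2$, and $1/(1+\nu)\ge1/2$. Summing the bound of Lemma 3 over them shows that the runs contain at most
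$$C\,\frac rm\Big(\frac1\ell+\Big(\frac L{m\ell}\Big)^{1/(1+\nu)}\Big)$$
trials in all. Put $t=r/(m\ell)=\Lambda_k^{1/(1+\nu)}$. Since $L=r/\ell^{1+\nu}$ and $t\ge1/2$, this number equals
$$C\big(t+t^{1+1/(1+\nu)}\big)\le C\Lambda_k^\theta. \tag{20}$$

Whether or not the Newton step is refused, $x_{k+1}\in\Omega$ and $r_{k+1}\le r_k/2$. By induction, these conclusions hold for all $k$. By (12), Lemma 2 and the order of the tests (9), all evaluations take place in $\Omega$.

(a) Apply the argument above with $\nu=0$. Since $r_k\to0$, condition (10) makes $\{x_k\}$ a Cauchy sequence. Its limit $x^*$ is stationary, and (10) gives uniqueness in $\Omega$.

Uniform continuity of $B$ on $\Omega$ gives $\|g(x_k+s^N)\|=o(r_k)$. Thus the Newton step is eventually always taken, and $r_{k+1}/r_k\to0$. On $\Omega$, the quantities $\|g(x)\|$ and $\|x-x^*\|$ are bounded by constant multiples of each other. The convergence is therefore Q-superlinear.

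(b) At most $\lceil\log_2(r_0/\varepsilon)\rceil$ outer iterations precede termination, and $\Lambda_k\le\Lambda$. Together with (20), this gives (17).

Now let $\nu>0$. Then $\Lambda_k\le2^{-\nu k}\Lambda$ and $3/4\le\theta\le2$. An outer iteration with $\Lambda_k>1/2$ has at most $C\Lambda_k^\theta$ trials, including the Newton trial. Together these iterations have at most
$$C\Lambda^\theta\sum_{k\ge0}2^{-3\nu k/4}\le C\Lambda^\theta/\nu$$
trials.

Let $k_0$ be the first index with $\Lambda_{k_0}\le1/2$. From then on, (19) shows that each outer iteration is one Newton trial, with $r_{k+1}\le\Lambda_kr_k$ and $\Lambda_{k+1}\le\Lambda_k^{1+\nu}$. Hence
$$r_{k_0+j+1}\le2^{-(1+\nu)^j}r_0 .$$
So at most $(C/\nu)\log\log(4r_0/\varepsilon)$ further trials are needed. This proves (18). ∎

**Remark 2.** The algorithm uses none of $m$, $L$ and $\nu$, so the bounds hold for all admissible pairs $(\nu,L)$ at once. If $\|B\|\le M$ on $\Omega$, the choice $\nu=0$ gives $O\big((M/m)^2\log(2r_0/\varepsilon)\big)$ trials. This endpoint is a result of the kind obtained in [18, 19], and we do not claim it as new.

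**Remark 3.** We impose (10) on a ball, whereas [10] works on the level set $\{f\le f(x_0)\}$. For an indefinite Hessian, that level set need not contain $x^*$. If only the level-set hypotheses are known, one can alternate iterations of Eptctr with trials of Algorithm 1, and drop the latter if it meets a singular Newton system. Keeping the point with the smallest gradient then retains the guarantees of both methods.

## 4 Two examples

The first example shows why Eptctr has to be modified.

**Example 1.** Let $f_0(x)=\frac12(x_1^2-x_2^2)$, and run Algorithm 1 of [10] from $(0,1)$ with its stated parameters. Its first step is a damped Newton step with ratio $1$, after which $\Delta t=0.02$.

All iterates lie on the second axis, where each gradient difference is minus the step. The L-BFGS preconditioner of [10] therefore equals $I$, and each later step multiplies $x$ by $1+\Delta t/(1+\Delta t)$. The ratio of actual to predicted reduction is $1+2\Delta t/(2+\Delta t)$. So $\Delta t$ doubles until it reaches $0.32$, and then stays there. No step is rejected, no switch occurs, and $\|g(x_k)\|\to\infty$.

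The second example shows that the classical linear dependence on $\Lambda$ is attained by gradient maps. Prescribing Hessians at the iterates is a familiar device in worst-case constructions; see [3].

Fix $\eta\in(0,1)$. The damped Newton method with residual backtracking takes the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$\|g(x_k+ts_k^N)\|\le(1-\eta t)\|g(x_k)\|. \tag{21}$$

**Proposition 1.** *For every $\alpha=2^{-j}$ with $j\ge1$, there are $f\in C^\infty(\mathbb R^2)$ and $x_0$ with the following properties.*

- *The singular values of $B$ lie in $[\frac12,\frac32]$, and $\|g(x_0)\|=1$.*
- *The Hessian is Lipschitz with constant $C_\eta/\alpha$, where $C_\eta$ depends only on $\eta$.*
- *The method (21) has $\|g(x_k)\|>\frac12$ for all $k\le1/(2\alpha)$.*

*Thus it needs $\Omega(\Lambda)$ iterations to halve the residual.*

**Proof.** *(i) The iterates.* Identify $\mathbb R^2$ with $\mathbb C$, and put
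$$\gamma=\eta+\tfrac12(1-\eta^2)\alpha,\qquad\sigma=\sqrt{1-\gamma^2}\ge\sqrt{(1-\eta)/2},\qquad\zeta=-\gamma+i\sigma .$$
Let $x_0=1$ and $x_{k+1}=x_k+\alpha n_k$, where $n_k=\zeta x_k$ for even $k$ and $n_k=\bar\zeta x_k$ for odd $k$. For the function $f_0$ of Example 1 we have $\|\nabla f_0(x)\|=|x|$. Moreover,
$$|1+t\zeta|^2-(1-\eta t)^2=(1-\eta^2)\,t\,(t-\alpha).$$
So for $f_0$, the test (21) along $n_k$ accepts $t=\alpha$ and rejects every larger $t$. For $k\le1/(2\alpha)$ we have $|x_k|=(1-\eta\alpha)^k>\frac12$, and these iterates are at least $\eta\alpha/2$ apart.

For $t\in[0,1]$, the angle $\vartheta(t)=\arg(1+t\zeta)$ lies in $[0,\pi/2)$, and $\vartheta'(t)=\sigma/|1+t\zeta|^2\ge\sigma/4$. The iterates have argument $0$ or $\vartheta(\alpha)$. A rejected point has argument $\vartheta(t)$ or $\vartheta(\alpha)-\vartheta(t)$, with $t\ge2\alpha$. Its distance from each of these iterates is therefore at least $\frac12\sin(\sigma\alpha/4)\ge\sigma\alpha/16$.

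Put $\varrho=\alpha\min\{\eta,\sigma\}/20$. The discs of radius $\varrho$ about these iterates are disjoint and contain no rejected point.

*(ii) The Hessians.* Let $S(\varphi)=\begin{pmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{pmatrix}$, so that $\nabla^2f_0=S(0)$. Since $|n_k|=\|\nabla f_0(x_k)\|$, there is $\varphi_k\in[-\pi,\pi]$ with $S(\varphi_k)n_k=-\nabla f_0(x_k)$.

Fix a smooth function $\chi$ that equals $1$ for $|z|\le\frac12$ and $0$ for $|z|\ge1$. For an integer $J$ and $|\varphi|\le\pi$, define
$$b_\varphi(z)=\sum_{l=1}^J\tfrac12\,z^T\Big[S\big(\tfrac{l\varphi}J\big)-S\big(\tfrac{(l-1)\varphi}J\big)\Big]z\;\chi(2^{l-1}z).$$
This function vanishes for $|z|\ge1$, and $\nabla b_\varphi(0)=0$. For $|z|\le2^{-J}$ we have $S(0)+\nabla^2b_\varphi=S(\varphi)$.

On the annulus $2^{-l}\le|z|\le2^{1-l}$, only the $l$-th cutoff is nonconstant. There $S(0)+\nabla^2b_\varphi$ is within $C_\chi/J$ of the orthogonal matrix $S((l-1)\varphi/J)$, where $C_\chi$ depends only on $\chi$. Fix $J\ge2C_\chi$. The singular values of $S(0)+\nabla^2b_\varphi$ then lie in $[\frac12,\frac32]$, and the third derivatives of $b_\varphi$ are bounded uniformly in $\varphi$.

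Finally, let
$$f(x)=f_0(x)+\sum_{0\le k\le1/(2\alpha)}\varrho^2\,b_{\varphi_k}\big((x-x_k)/\varrho\big).$$
Its Hessian is $O(1/\varrho)$-Lipschitz, and its Newton direction at $x_k$ is $n_k$. Its gradient equals $\nabla f_0$ at these iterates and at the rejected points. Hence the method (21) generates the sequence in (i). ∎

## 5 Conclusions

With a two-point merit function, continuation with trust-region updating converges globally for uniformly nonsingular Hessians of any inertia, and it needs no problem constants. For Lipschitz Hessians, its global phase takes $O(\Lambda^{3/4})$ trials. Residual-based continuation has the bound $O(\Lambda)$, and Proposition 1 shows that backtracking can attain it.

We do not know whether the exponent $3/4$ is optimal, and methods designed for convex or convex–concave problems remain faster on those classes. Like the proofs in [10], our analysis uses exact Hessians. We have not tested the method numerically.
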